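# Limit Laws for Biased and Unbiased Cross-Validation of Kernel and Histogram Density Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Scott and Terrell computed the asymptotic variability of biased and unbiased cross-validation bandwidths for smooth kernels and four times differentiable densities. For the histogram they obtained only the variance of the criterion. We find the limit law of the selected smoothing parameter for a class of compactly supported, piecewise Lipschitz criteria containing both cases, with minimization over an interval that shrinks to zero. Three laws occur.

For second-order kernels we assume only that the density has a square integrable second derivative, and we center at the minimizer of the expected criterion. The relative error is then normal of order $n^{-1/10}$ if the kernel of the criterion is continuous. It follows Chernoff's law, with order $n^{-1/15}$, if that kernel jumps.

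For binned estimators, bin edge noise determines the law. If the density has Sobolev smoothness above $3/2$ and a finite moment of some positive order, the cross-validated histogram bin width is asymptotically normal with relative error of exact order $n^{-1/12}(\log n)^{-1/4}$. Averaging the criterion over the bin origin improves this to $n^{-1/6}$. All constants are explicit.

**Key Words:** Cross-validation; Bin width; Kernel density estimation; Cube root asymptotics; Gaussian extremes

## 1. Introduction

### 1.1. Motivation and Scope

Scott and Terrell (1986), hereafter ST, compared biased cross-validation (BCV) with the unbiased method (UCV) of Rudemo (1982) and Bowman (1984). They distinguished the "vertical" noise of a criterion from the "horizontal" noise of its minimizer. Their main results, Theorems 4.1 and 4.2, give the horizontal noise for smooth kernels. They left the asymptotic normality of BCV as a conjecture, and Park and Marron (1990) proved it under a Hölder condition on $f''$. For UCV the basic limit theorem is due to Hall and Marron (1987).

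These arguments differentiate the criterion in the smoothing parameter. That is impossible for discontinuous kernels and for binned estimators, including the histogram example with which ST begin. Stone (1985) proved first-order optimality of the cross-validated histogram, but we know of no earlier limit law for its bin width.

We treat all these criteria together. Theorem 4.1(a) contains both theorems of ST and weakens their conditions on the density to the one needed to define the asymptotically optimal bandwidth, provided the centering is at the minimizer of the expected criterion. Theorem 4.1(b), for discontinuous kernels, and Theorem 4.2, for binned estimators, give new rates and laws. Theorem 4.2 is the principal result.

Sections 2 and 3 describe the criteria, Section 4 states the results, and Section 5 discusses other work. The proofs are collected in Section 6.

We write $R(\psi)=\int\psi^2$ and $\hat\psi(\xi)=\int e^{i\xi x}\psi(x)\,dx$. The Sobolev space $H^s$ consists of the $\psi$ with $\int(1+\xi^2)^s|\hat\psi|^2<\infty$.

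### 1.2. Example

Let $X_1,\dots,X_n$ be a sample from a density $f$, and let $\nu_k$ count the points in $[kh,(k+1)h)$. The unbiased and biased histogram criteria of ST are

$$e_0(h)=\frac2{nh}-\frac1{n^2h}\sum_k\nu_k^2,\qquad e_1(h)=\frac5{6nh}+\frac1{12n^2h}\sum_k(\nu_{k+1}-\nu_k)^2 .$$

Analogy with kernel theory suggests a relative error $h^{1/2}\asymp n^{-1/6}$ for their minimizers. The following heuristic shows why this is wrong.

Relative to the risk, the vertical noise has size $h^{1/2}$, while a relative change $\delta$ in $h$ raises the risk by about $\delta^2$. The edge noise is renewed each time $\delta$ changes by about $h$. The minimizer is therefore the position of an extreme among roughly $h^{-3/4}$ weakly dependent values, spread over $|\delta|\lesssim h^{1/4}$. Theorem 4.2 makes this exact.

## 2. Asymptotic Mean Integrated Squared Error Theory

Consider a criterion

$$CV(h)=\frac A{nh}+\frac1{n^2h}\sum_{i\ne j}W\Big(\frac{X_i}h,\frac{X_j}h\Big),\qquad A>0. \tag{2.1}$$

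Put $w(z)=\int_0^1W(u,u+z)\,du$. We assume the following throughout.

**(W1)** $W$ is bounded, Borel and symmetric. It satisfies $W(u+1,v+1)=W(u,v)$, and $W(u,v)=0$ for $|u-v|>L$.

**(W2)** For some finite set $\mathcal S=-\mathcal S$, $W$ is Lipschitz, with a common constant, on each open cell cut out by the lines $u\in\mathcal S+\mathbb Z$, $v\in\mathcal S+\mathbb Z$ and $v-u\in\mathcal S$.

**(W3)** There are an integer $p\ge1$ and constants $c$ and $B>0$ such that
$$\hat w(\xi)=c+B\xi^{2p}+O(\xi^{2p+2})\qquad(\xi\to0),$$
and $\int W(u,u+z)z^k\,dz=c\,1\{k=0\}$ for $0\le k<p$ and almost every $u$.

The function $w$ is even and is Lipschitz between the points of $\mathcal S$. Define

$$J=\sum_z|z|\{w(z+)-w(z-)\}^2,\qquad V=\int_0^1\!\!\int\{W(u,u+z)-w(z)\}^2\,dz\,du .$$

Up to changes of $W$ on a null set, every criterion is of one of three types.

- **Type I:** $W(u,v)=w(v-u)$ with $w$ continuous.
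- **Type II:** $W(u,v)=w(v-u)$ with $J>0$.
- **Type III (binned):** $V>0$.

For $f\in H^p$, the asymptotic mean integrated squared error associated with (2.1) and its minimizer are

$$D(h)=\frac A{nh}+BR(f^{(p)})h^{2p},\qquad h^*=\Big\{\frac A{2pBR(f^{(p)})\,n}\Big\}^{1/(2p+1)} .$$

Put $\kappa=(2p+1)A$, so that $(h^*)^2D''(h^*)=\kappa/(nh^*)$.

Fix a search limit $\bar h_n\to0$ with $\liminf\bar h_n/h^*>1$. For example, $\bar h_n=1/\log n$ works for every such $f$. The **cross-validated smoothing parameter** $\tilde h$ is any random variable in $(0,\bar h_n]$ at which $CV$ is within $n^{-2}$ of its infimum over that interval.

## 3. Cross-Validation Criteria

### 3.1. Kernel Estimators

Let $K$ be a symmetric, compactly supported, piecewise Lipschitz kernel of order $p$, with moments $\mu_k$.

The UCV criterion (3.11) of ST is (2.1) with $A=R(K)$ and $w=K*K-2K$. Since $\hat w=-1+(1-\hat K)^2$, condition (W3) holds with $B=(\mu_p/p!)^2$. The criterion is of type I if $K$ is continuous and of type II if $K$ jumps.

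Suppose that $p=2$, that $K'$ is absolutely continuous, and that $K''$ has bounded variation. The BCV criterion (3.17) of ST has $A=R(K)$ and $w=\mu_2^2\,K''*K''/4$. It is of type I, with $B=\mu_2^2/4$.

### 3.2. Histograms and Frequency Polygons

Let $d=\lfloor u\rfloor-\lfloor v\rfloor$, and define

$$m(u)=\frac1{p!}\int W(u,u+z)z^p\,dz .$$

The criteria $e_0$ and $e_1$, and the central difference criterion $e_2$ in (9.2) of ST, are of type III with $p=1$, $A=1$ and $B=1/12$. Table I lists their constants. These follow because $1\{d=k\}$ averages to a translate of the triangle $\Lambda(z)=(1-|z|)_+$, and $\int\Lambda^2=2/3$, $\int\Lambda(z)\Lambda(z-1)\,dz=1/6$.

**Table I. Constants for the Histogram Criteria**

| Criterion | $W$ | $V$ | $\int_0^1m^2$ | $R(zw')$ |
|---|---|---|---|---|
| $e_0$ | $-1\{d=0\}$ | $1/3$ | $1/12$ | $2/3$ |
| $e_1$ | $(2\cdot1\{d=0\}-1\{d=\pm1\})/12$ | $5/216$ | $0$ | $2/27$ |
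| $e_2$ | $(2\cdot1\{d=0\}-1\{d=\pm2\})/48$ | $1/1152$ | $0$ | $5/576$ |

UCV for the frequency polygon has $A=2/3$ and

$$W=\tfrac23 1\{d=0\}+\tfrac16 1\{d=\pm1\}-\Lambda(u-\lfloor v\rfloor-\tfrac12)-\Lambda(v-\lfloor u\rfloor-\tfrac12).$$

Here $\int W\,dv=-1$ and $\int(v-u)W\,dv=0$. With $S=\sin(\xi/2)/(\xi/2)$,

$$\hat w=S^2(2+\cos\xi)/3-2S^3=-1+\tfrac{49}{2880}\xi^4+O(\xi^6).$$

Thus $p=2$. The criterion is of type III because $W$ jumps across the line $u=0$.

## 4. Variability and Limit Laws of CV Smoothing Parameters

### 4.1. Kernel Criteria

Let $Z_C$ have Chernoff's distribution, the law of the minimizer of $\mathbb B(x)+x^2$ for a standard two-sided Brownian motion $\mathbb B$.

**Theorem 4.1.** *Let the criterion be of type I or II, and let $f\in H^p$. Let $h_n$ minimize $E\,CV(h)$ over $(0,\bar h_n]$. Then $h_n/h^*\to1$, and the following hold.*

*(a) For type I,*
$$(h^*)^{-1/2}(\tilde h/h_n-1)\ \xrightarrow{d}\ N\big(0,\ 2R(f)R(zw')/\kappa^2\big).$$

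*(b) For type II,*
$$(h^*)^{-1/3}(\tilde h/h_n-1)\ \xrightarrow{d}\ \{8JR(f)/\kappa^2\}^{1/3}Z_C .$$

*If $f\in H^{p+1/4}$, both statements hold with $h^*$ in place of $h_n$.*

Condition (C1) of ST makes $\xi^4\hat f(\xi)$ bounded, so it implies $f\in H^s$ for every $s<7/2$. With $p=2$, part (a) gives their formulas (4.8) and (4.14), with normality in both.

For UCV with the uniform kernel on $[-1,1]$, we have $J=2$ and $\kappa=5/2$. The relative error is then asymptotically distributed as $\{64R(f)h^*/25\}^{1/3}Z_C$, which has order $n^{-1/15}$.

### 4.2. Binned Criteria

Define

$$\sigma^2=2VR(f)+\frac{2A}{pB}\,\frac{R(f^{(p)}\sqrt f)}{R(f^{(p)})}\int_0^1m^2 . \tag{4.1}$$

The proof shows that $\sigma/(n\sqrt{h^*})$ is the asymptotic standard deviation of the bin edge part of the vertical noise.

**Theorem 4.2.** *Let the criterion be of type III. Suppose that $f\in H^s$ for some $s>p+\frac12$, and that $E|X_1|^\alpha<\infty$ for some $\alpha>0$. Then*

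$$\frac{\tilde h/h^*-1}{\sigma_n}\ \xrightarrow{d}\ N(0,1),\qquad\text{where}\quad \sigma_n^2=\frac{\sigma\sqrt{h^*}}{\kappa\sqrt{\tfrac32\log(1/h^*)}} .$$

For $p=1$, substituting the values in Table I gives the following.

**Corollary 4.2.** *Suppose that $f\in H^s$ for some $s>3/2$, and that $f$ has a finite moment of some positive order. The bin width selected by $e_j$ satisfies*

$$n^{1/12}(\log n)^{1/4}(\tilde h/h^*-1)\ \xrightarrow{d}\ N\Big(0,\ \tfrac{\sqrt2}3\,\sigma_{(j)}\{6/R(f')\}^{1/6}\Big),$$

*where*

$$\sigma_{(0)}^2=\tfrac23R(f)+\frac{2R(f'\sqrt f)}{R(f')},\qquad \sigma_{(1)}^2=\tfrac5{108}R(f),\qquad \sigma_{(2)}^2=\tfrac1{576}R(f).$$

For the frequency polygon, with $s>5/2$ and the same moment condition, the exact order is $n^{-1/20}(\log n)^{-1/4}$.

*Remark.* The second term of $\sigma_{(0)}^2$ corresponds to a vertical variance $h^2R(f'\sqrt f)/(3n)$. Formula (3.24) of ST shows this term without the factor $1/3$, which is $4\int_0^1m^2$.

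### 4.3. Relative "Horizontal" Variability

For type III criteria with the same $A$, $B$ and $p$, the ratio of horizontal standard deviations is the *square root* of the ratio of the $\sigma$'s. For $e_0$ against $e_1$ it equals

$$\Big\{\frac{72}5+\frac{216}5\,\frac{R(f'\sqrt f)}{R(f)R(f')}\Big\}^{1/4}.$$

This always exceeds $1.94$, and it is $2.63$ for normal data. Unlike the kernel ratio (4.16) of ST, it depends on $f$.

Theorem 4.1(a) also covers the biweight kernel, for which ST report no horizontal ratio. For $|z|\le2$,

$$K''*K''(z)=\tfrac{45}2\big(1-\tfrac52|z|+\tfrac54|z|^3-\tfrac3{16}|z|^5\big).$$

Hence $R(zw')^{1/2}=.2886$ for BCV. With their value $1.2352$ for UCV, the ratio is $4.28$.

### 4.4. Averaging over the Bin Origin

Moving the bin origin replaces $W(u,v)$ by $W(u+\theta,v+\theta)$. Averaging over $\theta\in[0,1]$ therefore replaces $W$ by $w(v-u)$ and leaves $h^*$ unchanged. For the histogram criteria $w$ is continuous, so Theorem 4.1(a) applies.

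**Corollary 4.3.** *If $f\in H^{5/4}$, the minimizer of the origin-averaged version of $e_j$ satisfies*

$$(h^*)^{-1/2}(\tilde h/h^*-1)\ \xrightarrow{d}\ N\big(0,\ \tfrac29R(f)R(zw')\big),$$

*with $R(zw')$ as in Table I.*

The relative error is now of order $n^{-1/6}$, and the ratio of $e_0$ to $e_1$ is exactly $3$.

## 5. Discussion and Other Work

### 5.1. Related Work

Van Es (1992) proved asymptotic normality of UCV when the *density* has jumps or kinks. In Theorems 4.1(b) and 4.2 the roughness lies in the estimator instead. Maillard (2021) obtained a Brownian approximation to hold-out and incomplete $V$-fold criteria for Fourier series estimators, which is the closest work we know on nondifferentiable criteria. Kabgani and Lotfian (2026) discuss the risk expansion and plug-in consistency under $f\in H^2$.

Several ideas in the proofs are borrowed. The martingale treatment of degenerate $U$-statistics follows Hall (1984), and the cube root argument follows Kim and Pollard (1990). Gaussian comparison through a smoothed maximum appears in Chatterjee (2006) and in Chernozhukov, Chetverikov and Kato (2013). Blocking is standard in extreme value theory (Leadbetter, Lindgren and Rootzén 1983), as is the formula for the position of the largest of independent Gumbel variables.

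### 5.2. Discussion

Our results determine how cross-validation itself behaves. They do not supply a selector faster than the plug-in rules available under additional smoothness (Jones, Marron and Park 1991; Fan and Marron 1992; Wand 1997). Condition (W1) excludes the Gaussian kernel. Theorem 4.2 rests on an extreme value limit, and we make no claim about its accuracy in small samples.

## 6. Proofs of Results

Constants $C$ and $\eta>0$ may change from line to line, but do not depend on $n$, $h$ or the indices involved. "With high probability" means with probability tending to one. We write $P$ and $P_n$ for the true and empirical laws, $X$ and $X'$ for independent observations, and $\|Y\|_{(q)}=(E|Y|^q)^{1/q}$.

Since $f\in H^1$, it is bounded and uniformly continuous, and $\hat f$ is integrable. We may assume $f\in H^s$ with $p\le s\le p+1$. Note that $nh^*\ge C^{-1}n^{2/3}$.

### 6.1. Decomposition and Expectation of the Criterion

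For a bounded symmetric $G$, put

$$\bar G(x,y)=G(x,y)-EG(x,X)-EG(X,y)+EG(X,X'),\qquad U(G)=\sum_{i\ne j}\bar G(X_i,X_j).$$

For $q\ge2$, Bernstein's inequality gives

$$\|n(P_n-P)g\|_{(q)}\le C_q\{(nPg^2)^{1/2}+\|g\|_\infty\}. \tag{6.1}$$

Suppose that $\sup_xEG(x,X)^2\le v$. Then $\bar G$ satisfies the same bound with $4v$. The sums $\sum_{i<j}\bar G(X_i,X_j)$ are martingale differences in $j$. Apply (6.1) conditionally on $X_j$, and then Burkholder's inequality in the form $\|\sum d_j\|_{(q)}^2\le C_q\sum\|d_j\|_{(q)}^2$. This gives

$$\|U(G)\|_{(q)}\le C_q\big(n\sqrt v+\sqrt n\,\|G\|_\infty\big). \tag{6.2}$$

We often use the following **maximal bound**. If polynomially many variables satisfy $\|Y_a\|_{(q)}\le C_q$ for every $q$, then $\|\max_a|Y_a|\|_{(q)}=o(n^\epsilon)$ for all $q$ and all $\epsilon>0$.

Define

$$S_h\psi(x)=\int W(x/h,x/h+z)\psi(x+hz)\,dz-c\psi(x),\qquad g_h=S_hf,$$

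$$\beta(h)=\int fg_h,\qquad M(h)=\frac A{(n-1)h}+\beta(h),\qquad W_h(x,y)=W(x/h,y/h).$$

By Hoeffding's decomposition, $nCV(h)/(n-1)$ differs by a random variable free of $h$ from

$$\Psi(h)=M(h)+2(P_n-P)g_h+\frac{U(W_h)}{n(n-1)h}. \tag{6.3}$$

In particular, $h_n$ minimizes $M$.

**Lemma 6.1.** *As $h\to0$, the following hold.*

*(a) $\|g_h\|_\infty\le C$, $\ \|g_h\|_2\le Ch^p$, and $\|g_h-h^pf^{(p)}m(\cdot/h)\|_2\le Ch^s$.*

*(b) $\beta(h)=BR(f^{(p)})h^{2p}+O(h^{p+s})$.*

*(c) For types I and II, let $\partial=h\,d/dh$. Then $\|\partial g_h\|_\infty\le C$, $\|\partial g_h\|_2=o(h^p)$, and*
$$\partial^j\beta(h)=(2p)^jBR(f^{(p)})h^{2p}+o(h^{2p}),\qquad j=0,1,2.$$
*The remainder is $o(h^{2p+1/2})$ if $f\in H^{p+1/4}$.*

*Proof.* (a) By Plancherel's identity,
$$\Big\|f(\cdot+y)-\sum_{k\le p}y^kf^{(k)}/k!\Big\|_2\le C|y|^s.$$
Insert this in $S_hf$, and use (W3) and Minkowski's inequality. The same argument gives $\|S_h\psi\|_2\le Ch^p\|\psi^{(p)}\|_2$ for every $\psi\in H^p$.

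(b) Write $f=f_1+f_2$, where $\hat f_1=\hat f\,1\{|\xi|<\pi/h\}$. Then $\|f_2\|_2\le Ch^s$. The operator $S_h$ is symmetric and bounded on $L_2$ uniformly in $h$, so
$$\beta(h)=\int f_1S_hf_1+O(h^{p+s}).$$
The integrable function $x\mapsto f_1(x)f_1(x+hz)$ has Fourier transform zero at all nonzero multiples of $2\pi/h$. When integrating against it, we may therefore replace the periodic function $W(x/h,x/h+z)$ by its mean $w(z)$. Hence
$$\int f_1S_hf_1=\frac1{2\pi}\int_{|\xi|<\pi/h}|\hat f(\xi)|^2\{\hat w(h\xi)-c\}\,d\xi .$$
Now use $|\hat w(y)-c-By^{2p}|\le C|y|^{2s}$ and $h^{2p}\int_{|\xi|>\pi/h}\xi^{2p}|\hat f|^2=O(h^{2s})$.

(c) Here $\hat g_h(\xi)=\hat f(\xi)\{\hat w(h\xi)-c\}$. The function $\hat w$ is entire, with bounded derivatives on the real line. So for $j\le2$,
$$|(y\,d/dy)^j(\hat w-c)-(2p)^jBy^{2p}|\le C\min(y^{2p},y^{2p+2}).$$
Also $|y\hat w'(y)|\le C\min(1,y^{2p})$, because $zw(z)$ has bounded variation. The claims follow by dominated convergence. ∎

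### 6.2. Discretization and Consistency

**Lemma 6.2.** *There is an integer $k\ge11$ with the following property. Let $\mathcal G=\{h\in[n^{-2},1]:1/h\in n^{-k}\mathbb Z\}$, and let $h'$ be the largest point of $\mathcal G$ not exceeding $h$. With high probability, for all $h\in[n^{-3/2},1]$,*

$$|CV(h)-CV(h')|\le C\Big(\frac1n+\frac{\log n}{n^2h}\Big).$$

*Proof.* Consider type III. Take an integer $k_0>1/\alpha$, so that $\max|X_i|\le n^{k_0}$ with high probability. Put $k=7+4k_0$ and $\epsilon_n=2n^{k_0-k}$.

At a grid point $h'$, *mark* an index $i$ if $|X_i|\le n^{k_0}$ and $X_i/h'$ is within $\epsilon_n$ of $\mathcal S+\mathbb Z$. Mark a pair $\{i,j\}$ if $(X_i-X_j)/h'$ is within $\epsilon_n$ of $\mathcal S$.

Since $f$ is bounded, two given indices are both marked with probability at most $Cn^{2k_0}\epsilon_n^2$. Two distinct pairs are both marked with probability at most $C\epsilon_n^2$, as one sees by conditioning on all variables except one that belongs to only one of the pairs. There are at most $n^{k+2}$ grid points, and $n^{k+2}n^4n^{2k_0}\epsilon_n^2\to0$. So, with high probability, every grid point has at most one marked index and one marked pair.

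Apply Bernstein's inequality at dyadic $h$, conditionally on each $X_i$. With high probability, for all $h\in[n^{-2},1]$, each observation has at most $C(nh+\log n)$ others within distance $Lh$.

If $i$, $j$ and $\{i,j\}$ are all unmarked, the segment from $(X_i,X_j)/h$ to $(X_i,X_j)/h'$ stays in one cell of (W2). The corresponding summand then changes by $O(\epsilon_n)$. At most $C(nh+\log n)$ of the remaining summands are nonzero, and the factor $1/h$ changes by at most $n^{-k}$. This proves the bound.

For types I and II, only pairs with $|X_i-X_j|\le L$ contribute, and only pairs need to be marked. The same proof applies with $k_0=1$ and no moment condition. ∎

**Lemma 6.3.** *Under the assumptions of either theorem, $\tilde h/h^*\to1$ in probability. For types I and II, $h_n/h^*\to1$. For type III, $\tilde h/h^*-1=o_P\{(h^*)^{1/5}\}$.*

*Proof.* Only $O_P(n^{1/2})$ pairs lie within distance $Ln^{-3/2}$. With high probability, therefore, $CV(h)\ge An^{1/2}/2$ for all $h\le n^{-3/2}$. Since $CV(h^*)=O_P(1)$, this range can be discarded.

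By (6.1), (6.2) and Lemma 6.1(a),

$$\|\Psi(h)-M(h)\|_{(q)}\le C_q\big(n^{-1}h^{-1/2}+n^{-3/2}h^{-1}+n^{-1/2}h^p+n^{-1}\big)\le C_q\sqrt{h^*}\,D(h).$$

The last inequality is checked separately for $h\le h^*$ and $h\ge h^*$. The error in Lemma 6.2 is also $O\{\sqrt{h^*}D(h)\}$. Fix $\epsilon\in(0,1/10)$. By the maximal bound, with high probability and for all $h\in[n^{-3/2},\bar h_n]$,

$$|\Psi(h)/D(h)-1|\le(h^*)^{1/2-\epsilon}+C|M(h')/D(h')-1| .$$

By Lemma 6.1, $M/D\to1$ uniformly on $(0,\bar h_n]$. Since

$$D(xh^*)/D(h^*)=(2p/x+x^{2p})/(2p+1),$$

the first two claims follow. For type III, $M/D-1=O\{(h^*)^{1/2}\}$ on $[h^*/2,2h^*]$, by Lemma 6.1(b). Hence $(\tilde h/h^*-1)^2=O_P\{(h^*)^{1/2-\epsilon}\}$. ∎

### 6.3. A Gaussian Comparison

**Lemma 6.4.** *Let $h\asymp h^*$. Consider polynomially many pairs $(G_a,\ell_a)$ such that $\|\ell_a\|_\infty\le C$, $G_a$ is symmetric and vanishes for $|x-y|>Ch$, and*

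$$\|G_a\|_\infty\le Ch^{-1/6},\qquad \sup_x\int G_a(x,y)^2\,dy\le Ch .$$

*Put $Y_a=U(G_a)/(n\sqrt h)+\sqrt n(P_n-P)\ell_a$. Then*

$$\operatorname{Cov}(Y_a,Y_b)=\frac2h\iint G_aG_b\,f(x)f(y)\,dx\,dy+\operatorname{Cov}\{\ell_a(X),\ell_b(X)\}+O(h). \tag{6.4}$$

*Let $Z$ be a centered Gaussian vector whose covariances are all within $\Delta$ of those of $Y$. Let $F$ be bounded and $C^3$, with $\sum|\partial_{ab}F|+\sum|\partial_{abc}F|\le K_F$ everywhere. Then*

$$|EF(Y)-EF(Z)|\le CK_F(\Delta+h^{1/4}).$$

*Proof.* By Cauchy–Schwarz, $E|G_a(x,X)|\le Ch$, and the same holds for $\bar G_a$. Formula (6.4) follows from the orthogonality of the Hoeffding components.

Write $Y=\sum_jd_j$, where

$$d_{ja}=\frac{2I_{ja}(X_j)}{n\sqrt h}+\frac{\ell_a(X_j)-P\ell_a}{\sqrt n},\qquad I_{ja}(y)=\sum_{i<j}\bar G_a(X_i,y).$$

These are martingale differences, and $\|d_{ja}\|_{(q)}\le C_qn^{-1/2}$ by (6.1). Let $\Sigma_j$ be the covariance matrix of $d_j$ given $X_1,\dots,X_{j-1}$.

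The random part of $\Sigma_{j,ab}$ has two kinds of terms. The first is

$$\frac4{n^2h}\sum_{i,i'<j}Q(X_i,X_{i'}),\qquad Q(x,x')=E\,\bar G_a(x,X)\bar G_b(x',X).$$

The kernel $Q$ is centered in each argument, $|Q|\le Ch$, and $E|Q(x,X)|+E|Q(X,x)|\le Ch^2$. Apply (6.2), with $v=Ch^3$, to the symmetrized off-diagonal sum, and apply (6.1) to the diagonal. The centered term then has $q$-norm at most $C_q\sqrt h/n$.

The cross terms are $2n^{-3/2}h^{-1/2}$ times sums of independent centered variables bounded by $Ch$. They obey the same bound. Thus

$$\|\Sigma_{j,ab}-E\Sigma_{j,ab}\|_{(q)}\le C_q\sqrt h/n .$$

Let $\gamma_j\sim N(0,E\Sigma_j)$ be independent of each other and of the data. Telescope $F(Y)-F(\sum\gamma_j)$, and expand the $j$th difference to second order about $\sum_{i<j}d_i+\sum_{i>j}\gamma_i$. This point is independent of $(X_j,\gamma_j)$, so the linear terms have mean zero. The total error is at most

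$$CK_F\sum_j\Big\{E\max_{a,b}|\Sigma_{j,ab}-E\Sigma_{j,ab}|+E\max_a|d_{ja}|^3+E\max_a|\gamma_{ja}|^3\Big\}.$$

By the maximal bound this is at most $CK_Fh^{1/4}$.

Finally, $\sum\gamma_j$ has the covariance of $Y$. Take $Z$ independent of it, and differentiate $EF(\sqrt t\sum\gamma_j+\sqrt{1-t}\,Z)$ in $t$. Gaussian integration by parts bounds the derivative by $K_F\Delta/2$. ∎

### 6.4. Proof of Theorem 4.1 in Section 4.1

Put $h=h_n$, and restrict attention to $|\delta|\le\delta_0$ for a small fixed $\delta_0>0$. For any function $\psi$, write $\psi_\delta(z)=e^{-\delta}\psi(e^{-\delta}z)$. For even $\psi$, write $\mathcal U(\psi)=U(G)/(n\sqrt h)$ with $G(x,y)=\psi\{(x-y)/h\}$. By (6.3),

$$\Xi(\delta):=nh\{\Psi(he^\delta)-\Psi(h)\}=\mu(\delta)+\Theta(\delta)+\tfrac n{n-1}\sqrt h\,Y(\delta),$$

where

$$\mu(\delta)=nh\{M(he^\delta)-M(h)\},\quad \Theta(\delta)=2nh(P_n-P)(g_{he^\delta}-g_h),\quad Y(\delta)=\mathcal U(w_\delta-w).$$

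**The drift and the linear term.** For large $n$ we have $\mu(0)=\mu'(0)=0$. By Lemma 6.1(c), $\mu''(\delta)\to Ae^{-\delta}+2pAe^{2p\delta}$ uniformly. Hence $\mu(\delta)\ge\delta^2/C$, and $\mu(\delta)\sim\kappa\delta^2/2$ as $\delta\to0$ and $n\to\infty$.

If $f\in H^{p+1/4}$, the same lemma gives $\mu'\{\log(h^*/h)\}=o(\sqrt h)$. Then $h^*/h-1=o(\sqrt h)$, which justifies the change of centering in the theorem.

Lemma 6.1(c) also gives $E\Theta'(\delta)^2\le Cnh^2\,o(h^{2p})=o(h)$. Therefore

$$E\sup_{|\delta|\le r}|\Theta(\delta)|=r\,o(\sqrt h),\qquad\text{uniformly in }r\le\delta_0 .$$

**Type I.** Put $r_n=h^{1/2}$ and $\chi=w+zw'$. Then $Y(\delta)=-\int_0^\delta\mathcal U(\chi_x)\,dx$. We have

$$E\,\mathcal U(\chi_x)^2\le C,\qquad E\,\mathcal U(\chi_x-\chi)^2\le CR(\chi_x-\chi),$$

and the last quantity tends to zero with $x$. Consequently $E\sup_{|\delta|\le r}|Y(\delta)|\le Cr$. Moreover, uniformly for $x$ in compact sets,

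$$r_n^{-2}\,\Xi(r_nx)=\kappa x^2/2-x\,\mathcal U(\chi)+o_P(1).$$

By Lemma 6.4, $\mathcal U(\chi)\xrightarrow{d}N\{0,2R(f)R(\chi)\}$. Integration by parts gives $R(\chi)=R(zw')$.

**Type II.** Put $r_n=h^{1/3}$. Since $R(w_\delta-w_{\delta'})\le C|\delta-\delta'|$, inequality (6.2) gives

$$\|Y(\delta)-Y(\delta')\|_{(q)}\le C_q\{|\delta-\delta'|^{1/2}+(nh)^{-1/2}\}.$$

Let $\tilde Y$ interpolate $Y$ linearly between the multiples of $1/(nh)$. Then $\|\tilde Y(\delta)-\tilde Y(\delta')\|_{(q)}\le C_q|\delta-\delta'|^{1/2}$. Kolmogorov's criterion gives $E\sup_{|\delta|\le r}|\tilde Y(\delta)|\le C\sqrt r$, and tightness of $r_n^{-1/2}\tilde Y(r_n\,\cdot)$ on compact sets.

At the points with $he^\delta\in\mathcal G$, the maximal bound gives $\max|Y-\tilde Y|=O_P(n^{-1/4})$. Between a point and its grid neighbor, $\Xi$ changes by $O(h)$ with high probability, by Lemma 6.2. The functions $\mu$, $\Theta$ and $\tilde Y$ have Lipschitz constants $O(n^2)$, so their changes are negligible. Hence

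$$\sup|Y-\tilde Y|=O_P(n^{-1/4}+\sqrt h)=o_P(r_n^{1/2}).$$

Replacing $Y$ by $\tilde Y$ therefore changes $\Xi$ by $o_P(r_n^2)$ uniformly. We make this replacement.

The difference $w_\delta-w$ is $O(|\delta|)$ except on the intervals between a jump point $z$ and $ze^\delta$. On such an interval its absolute value is the size of the jump, up to $O(|\delta|)$. Thus

$$r_n^{-1}\int(w_{r_nx}-w)(w_{r_nx'}-w)\ \to\ J\min(|x|,|x'|)\,1\{xx'>0\}.$$

Lemma 6.4 applies to the kernels $h^{-1/6}(w_{r_nx}-w)$ and identifies the finite-dimensional limits. So, in the uniform topology on compact sets,

$$r_n^{-2}\,\Xi(r_nx)\ \xrightarrow{d}\ \kappa x^2/2+\{2JR(f)\}^{1/2}\,\mathbb B(x).$$

**The minimizer.** Put $\gamma=1$ for type I and $\gamma=1/2$ for type II. In both cases,

$$E\sup_{|\delta|\le r}|\Xi-\mu|\le C\sqrt h\,r^\gamma,\qquad \sqrt h\,r_n^\gamma=r_n^2 .$$

By Markov's inequality, for large $j$, the probability that $\Xi\le r_n^2$ somewhere on $2^jr_n<|\delta|\le\min(2^{j+1}r_n,\delta_0)$ is at most $C2^{j(\gamma-2)}$. Summing over $j$ and using Lemma 6.3, we get $\log(\tilde h/h)=O_P(r_n)$.

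Each limit process is continuous and has an almost surely unique minimizer; for type II see Kim and Pollard (1990, Lemma 2.6). Tight near-minimizers of processes converging uniformly on compact sets converge in law to that minimizer (van der Vaart and Wellner 1996, Theorem 3.2.2). This proves (a). Part (b) follows by Brownian scaling. ∎

### 6.5. Proof of Theorem 4.2 in Section 4.2

Put $h=h^*$ and $t_0=1/h$. We parametrize by the reciprocal bin width $t$, on the window

$$\mathcal T=\{t\in n^{-k}\mathbb Z:\ |t-t_0|\le t_0^{4/5}\}.$$

Let $\tilde t$ be the reciprocal of the grid neighbor of $\tilde h$. By Lemmas 6.2 and 6.3, with high probability $|\tilde t-t_0|\le t_0^{4/5}/2$, and $\tilde t$ minimizes $\Psi(1/t)$ over $\mathcal T$ to within $C/n$.

#### 6.5.1. Isolating the Bin Edge Noise

Define

$$W^\circ(u,v)=W(u,v)-w(v-u),\qquad \lambda^2=nh^{2p+1}=\frac A{2pBR(f^{(p)})},$$

$$\ell_t(x)=2\lambda f^{(p)}(x)m(tx),\qquad Y(t)=\frac{U(W^\circ_{1/t})}{n\sqrt h}+\sqrt n(P_n-P)\ell_t .$$

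The functions $\ell_t$ are uniformly bounded, because $s>p+\frac12$. We claim that, uniformly on $\mathcal T$,

$$n\sqrt h\,\Psi(1/t)=C_n+\tfrac\kappa2h^{3/2}(t-t_0)^2+Y(t)+O_P(n^{-\eta}), \tag{6.5}$$

where the random variable $C_n$ is free of $t$. We treat the three terms of (6.3) in turn, using $th=1+O(h^{1/5})$.

- Lemma 6.1(b) and Taylor expansion of $D$ give the parabola, with error $O(h^{s-p-1/2}+h^{1/10})$.
- By Lemma 6.1(a), the function $2\sqrt{nh}\,g_{1/t}-\ell_t$ has $L_2$ norm $O(h^{1/5})$ and supremum $O(\sqrt{nh})$. By (6.1), using $\ell_t$ in the linear term causes an error of $q$-norm $O(h^{1/5})$.
- In the degenerate term, $w$ has bounded variation. By (6.2), replacing $w\{t(x-y)\}$ by $w\{t_0(x-y)\}$ causes an error of $q$-norm $O(h^{1/10})$, and the resulting term is absorbed in $C_n$. Dropping the factor $thn/(n-1)$ costs $O(h^{1/5})$.

The maximal bound now gives (6.5). The second item, with $Pg_{1/t}=O(h^{2p})$, also shows that $P\ell_t=O(h^{1/5})$.

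#### 6.5.2. Approximate Stationarity

Put $\Omega(u,z)=W^\circ(u,u+z)$. By (W2), it has bounded variation in $z$, and bounded variation over a period in $u$. Both bounds are uniform in the other variable, off a null set.

Its Fourier coefficients in $u$ satisfy $\Omega_0(z)=0$ and $|\Omega_j(z)|\le C/|j|$. By (W3), $\int z^pw(z)\,dz=0$. Hence $m=\int\Omega(\cdot,z)z^p\,dz/p!$, and its coefficients satisfy $m_0=0$ and $|m_j|\le C/|j|$.

In (6.4), substitute $y=x+hz$. Replace $f(x+hz)$ by $f(x)$, using the boundedness of $f'$. Replace $thz$ and $t'hz$ by $z$, using bounded variation in $z$. We obtain

$$\operatorname{Cov}\{Y(t),Y(t')\}=2\iint\Omega(tx,z)\Omega(t'x,z)f(x)^2\,dx\,dz+4\lambda^2\int m(tx)m(t'x)f(x)f^{(p)}(x)^2\,dx+O(h^{1/5}).$$

Let $\varphi$ be either $f^2$ or $f\,(f^{(p)})^2$. Then $0\le\varphi\le Cf$. The Sobolev condition and Cauchy–Schwarz give $\|\varphi(\cdot+y)-\varphi\|_1\le C|y|^{1/2}$, and hence $|\hat\varphi(\xi)|\le C|\xi|^{-1/2}$.

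Let $\psi$ be a bounded real function of period one, with $\psi_0=0$ and $|\psi_j|\le C/|j|$. We claim that, uniformly for $t,t'\in\mathcal T$,

$$\int\psi(tx)\psi(t'x)\varphi(x)\,dx=\sum_{j\ne0}|\psi_j|^2\int\cos\{2\pi j(t-t')x\}\varphi(x)\,dx+O(n^{-\eta}). \tag{6.6}$$

Replace $\psi$ by its Fourier partial sum of order $N=\lfloor t_0^{1/10}\rfloor$. This sum is $O(\log N)$, and its $L_2$ distance from $\psi$ over a period is $O(N^{-1/2})$. Split the integral at $|x|=N^{1/4}$ and use the moment condition. The replacement costs $O\{(N^{-1/4}+N^{-\alpha/4})\log^2N\}$.

For $j\ne l$ with $|j|,|l|\le N$, we have $|jt-lt'|\ge t_0/2$. The off-diagonal terms therefore total $O(t_0^{-1/2}\log^2N)$. The diagonal terms omitted by the truncation total $O(1/N)$. This proves (6.6).

It follows that $\operatorname{Cov}\{Y(t),Y(t')\}=r(t-t')+O(n^{-\eta})$, where

$$r(\tau)=\sum_{j\ne0}\int\cos(2\pi j\tau x)\Big\{2\|\Omega_j\|_2^2f(x)^2+4\lambda^2|m_j|^2f(x)f^{(p)}(x)^2\Big\}dx .$$

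This function is positive definite and does not depend on $n$. Parseval's identity gives $r(0)=\sigma^2$. The decay of $\hat\varphi$ and the moment condition give

$$|r(\tau)|\le C|\tau|^{-1/2},\qquad r(0)-r(\tau)\le C|\tau|^{\min(\alpha,1/2)} . \tag{6.7}$$

Hence there is a centered stationary Gaussian process $\zeta$, with continuous paths and covariance $r/\sigma^2$.

#### 6.5.3. Blocks

Put

$$u_n=\{\tfrac32\log(1/h)\}^{1/2},\qquad T=\sigma_n/h,\qquad N_0=\lceil\log n\rceil^{14},\qquad N_1=\lceil\log n\rceil^{15}.$$

Then $T\asymp h^{-3/4}u_n^{-1/2}$, $\ u_n\sim(2\log T)^{1/2}$, and $u_n\kappa h^{3/2}/\sigma=T^{-2}$.

For an integer offset $\theta$, consider the blocks $\theta+jN_1+[0,N_1-N_0)$, $j\in\mathbb Z$. Every real number is left uncovered for a fraction $N_0/N_1$ of the offsets $\theta\in\{0,\dots,N_1-1\}$. By averaging, there is a nonrandom $\theta=\theta_n$ for which $\tilde t$ is uncovered with probability at most $N_0/N_1\to0$.

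Fix this offset. Retain the blocks lying in $|t-t_0|\le t_0^{4/5}$, and let $\mathcal B_j$ be the set of grid points in block $j$. The sets $\mathcal B_j$ are translates of one another, and their union contains $\tilde t$ with high probability.

Put $x_j=(\theta+jN_1-t_0)/T$. Since $N_1t_0^{4/5}/T^2\to0$, (6.5) gives, uniformly in $j$ and in $t\in\mathcal B_j$,

$$-\frac{u_n}\sigma\,n\sqrt h\,\Psi(1/t)=C_n'+u_n\Big\{-\frac{Y(t)}\sigma\Big\}-\frac{x_j^2}2+o_P(1). \tag{6.8}$$

Let $Z$ be a Gaussian vector whose restrictions to the sets $\mathcal B_j$ are independent, each distributed as the corresponding restriction of $\zeta$. By (6.7), its covariances differ from those of $-Y/\sigma$ by at most

$$\Delta=O(N_0^{-1/2})=O\{(\log n)^{-7}\}.$$

#### 6.5.4. The Maximum over One Block

Let $\zeta^*$ be the maximum of $\zeta$ over one $\mathcal B_j$, and let $a_n$ be its median. The law of $\zeta^*$ is continuous. Put $\varrho(y)=\Phi^{-1}\{P(\zeta^*\le y)\}$, where $\Phi$ is the standard normal distribution function.

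We use two facts about the maximum of a centered Gaussian vector with unit variances.

- The function $\varrho$ is concave. This follows from Ehrhard's (1983) inequality, which states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets.
- For $y\ge a_n$, we have $\varrho(y)\ge y-a_n$. This is the Gaussian isoperimetric inequality (Borell 1975).

Trivially, $\varrho(y)\le y$. The isoperimetric inequality also gives a Gaussian tail for $\sup_{[0,1]}\zeta$. A union bound then yields $a_n=O\{(\log N_1)^{1/2}\}=o(u_n)$.

By concavity and $\varrho(a_n)=0$, the right derivative of $\varrho$ satisfies

$$1\le\varrho'(y)\le\frac y{y-a_n},\qquad y>a_n . \tag{6.9}$$

Choose $b_n$ so that $P(\zeta^*>b_n)=N_1/T$. Then $b_n\ge\varrho(b_n)\sim u_n$. By (6.9) and Mills' ratio,

$$P(\zeta^*>b_n+y/u_n)=\frac{N_1}T\,e^{-y}\{1+o(1)\} \tag{6.10}$$

uniformly for bounded $y$.

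For $a,d\ge0$ we have $1-\Phi(a+d)\le e^{-ad}\{1-\Phi(a)\}$. So for large $n$ and all $y\ge0$,

$$P(\zeta^*>b_n+y/u_n)\le\frac{N_1}T\,e^{-y/2}. \tag{6.11}$$

#### 6.5.5. The Position of the Extreme

Fix $x\in\mathbb R$. For a vector $\mathbf y$ indexed by the retained grid points, put

$$\Gamma_-(\mathbf y)=\max_{j:\,x_j\le x}\ \max_{t\in\mathcal B_j}\{u_n\mathbf y(t)-x_j^2/2\}.$$

Define $\Gamma_+$ in the same way, using the blocks with $x_j>x$.

The points $x_j$ have spacing $N_1/T\to0$, and their range expands to the whole line. Independence of the blocks, (6.10) and the domination (6.11) give

$$P\{\Gamma_-(Z)-u_nb_n\le y\}=\prod_{x_j\le x}P\Big\{\zeta^*\le b_n+\frac{y+x_j^2/2}{u_n}\Big\}\ \to\ \exp\Big(-e^{-y}\int_{-\infty}^xe^{-z^2/2}dz\Big).$$

The same holds for the independent variable $\Gamma_+(Z)$, with the integral taken over $(x,\infty)$. Thus $(\Gamma_--\Gamma_+)(Z)$ converges in law to a difference of independent Gumbel variables. This limit has a continuous distribution and is positive with probability $\Phi(x)$.

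To transfer the limit to $Y$, replace each maximum by $\omega^{-1}\log\sum\exp(\omega\,\cdot)$, with $\omega=(\log n)^2$. There are polynomially many terms, so each maximum changes by $O(1/\log n)$. For $i\le3$, the absolute partial derivatives of order $i$ of a smoothed maximum sum to at most $Cu_n^i\omega^{i-1}$.

Let $F$ be a fixed smooth, compactly supported function of the difference of the two smoothed maxima. Then $K_F=O\{(\log n)^6\}$, so $K_F(\Delta+h^{1/4})\to0$. By Lemma 6.4, $(\Gamma_--\Gamma_+)(-Y/\sigma)$ has the same limit law as $(\Gamma_--\Gamma_+)(Z)$.

On the scale of (6.8), the optimization tolerance of $\tilde t$ is $O(u_n\sqrt h)=o(1)$. If $\tilde t$ lies in a block with $x_j\le x$, then $(\Gamma_--\Gamma_+)(-Y/\sigma)\ge-o_P(1)$. The upper limit of the probability of this event is therefore at most $\Phi(x)$. Likewise, the upper limit for the blocks with $x_j>x$ is at most $1-\Phi(x)$.

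The two probabilities have sum tending to one, so both bounds are limits. Since $N_1/T\to0$,

$$(\tilde t-t_0)/T\ \xrightarrow{d}\ N(0,1).$$

Finally, $\tilde t=1/\tilde h+O(n^{-k})$ and $\tilde h/h\to1$ in probability, while

$$\frac{1/\tilde h-t_0}T=-\frac h{\tilde h}\cdot\frac{\tilde h/h-1}{\sigma_n}.$$

This proves the theorem. ∎

## 7. References

Borell, C. (1975), "The Brunn–Minkowski Inequality in Gauss Space," *Inventiones Mathematicae* 30, 207–216.

Bowman, A. W. (1984), "An Alternative Method of Cross-Validation for the Smoothing of Density Estimates," *Biometrika* 71, 353–360.

Chatterjee, S. (2006), "A Generalization of the Lindeberg Principle," *Annals of Probability* 34, 2061–2076.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2013), "Gaussian Approximations and Multiplier Bootstrap for Maxima of Sums of High-Dimensional Random Vectors," *Annals of Statistics* 41, 2786–2819.

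Ehrhard, A. (1983), "Symétrisation dans l'espace de Gauss," *Mathematica Scandinavica* 53, 281–301.

Fan, J., and Marron, J. S. (1992), "Best Possible Constant for Bandwidth Selection," *Annals of Statistics* 20, 2057–2070.

Hall, P. (1984), "Central Limit Theorem for Integrated Square Error of Multivariate Nonparametric Density Estimators," *Journal of Multivariate Analysis* 14, 1–16.

Hall, P., and Marron, J. S. (1987), "Extent to Which Least-Squares Cross-Validation Minimises Integrated Square Error in Nonparametric Density Estimation," *Probability Theory and Related Fields* 74, 567–581.

Jones, M. C., Marron, J. S., and Park, B. U. (1991), "A Simple Root $n$ Bandwidth Selector," *Annals of Statistics* 19, 1919–1932.

Kabgani, A., and Lotfian, E. (2026), "Weak-Curvature AMISE and Plug-in Bandwidth Selection for Kernel Density Estimation," arXiv:2605.20550.

Kim, J., and Pollard, D. (1990), "Cube Root Asymptotics," *Annals of Statistics* 18, 191–219.

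Leadbetter, M. R., Lindgren, G., and Rootzén, H. (1983), *Extremes and Related Properties of Random Sequences and Processes*, New York: Springer.

Maillard, G. (2021), "Local Asymptotics of Cross-Validation in Least-Squares Density Estimation," arXiv:2106.09962.

Park, B. U., and Marron, J. S. (1990), "Comparison of Data-Driven Bandwidth Selectors," *Journal of the American Statistical Association* 85, 66–72.

Rudemo, M. (1982), "Empirical Choice of Histograms and Kernel Density Estimators," *Scandinavian Journal of Statistics* 9, 65–78.

Scott, D. W., and Terrell, G. R. (1986), "Biased and Unbiased Cross-Validation in Density Estimation," Technical Report 23, Laboratory for Computational Statistics, Stanford University.

Stone, C. J. (1985), "An Asymptotically Optimal Histogram Selection Rule," in *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 513–520.

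van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

van Es, B. (1992), "Asymptotics for Least Squares Cross-Validation Bandwidths in Nonsmooth Cases," *Annals of Statistics* 20, 1647–1657.

Wand, M. P. (1997), "Data-Based Choice of Histogram Bin Width," *The American Statistician* 51, 59–64.
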